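\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newcommand{\rst}{r^*}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\rup}{up}

\title{A Simple Proof for Euclidean k-Center over Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the sliding window version of the Euclidean $k$-center problem, points arrive one at a time, and the last $N$ of them must be covered by $k$ balls of the smallest possible common radius $\rst$.

Kim~\cite{kim-2020} showed how to maintain a coreset of $4k$ points that covers the window within distance $(2\sqrt3+\eps)\rst$, while storing $O(k\log(\alpha)/\eps)$ points. Here $\alpha$ is the aspect ratio of the current window and is unknown to the algorithm.

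We give a short, self-contained proof of this theorem. Earlier arguments track both ends of a range of radius estimates and initialize new estimates at each end. We do neither: the first estimate is zero, and the summary kept for each estimate determines the next one. This removes the diameter algorithm and the closest-pair subroutine of the original proof, and with them the term $k\log k$ in the update time. Kim's theorems for the $1$-center problem and for low dimension follow from the same argument.
\end{abstract}

\section{Introduction and problem statement}

The $k$-center problem is a basic form of clustering: a point set is to be covered by $k$ balls of equal radius, and the radius is to be minimized. When the points come from a long stream, an algorithm sees each of them once and can store only a few. In the sliding window model, only the $N$ latest points have to be covered.

The usual approach runs one copy of a fixed parameter algorithm for each estimate of the radius in a geometric sequence. However, the relevant estimates change as the window moves, and a copy that starts late has missed part of its input. In this paper we show that no copy ever has to start late. Every summary that is needed after an arrival is one insertion away from a summary that is already stored.

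\subsection{Previous Work}

\textbf{Static input and insertion-only streams}.
Feder and Greene~\cite{feder-greene-1988} compute a $2$-approximation for $n$ points in $O(n\log k)$ time. For insertion-only streams, the doubling algorithm of Charikar et al.~\cite{charikar-2004} achieves factor $8$ with $O(k)$ points. McCutchen and Khuller~\cite{mccutchen-khuller-2008} and Guha~\cite{guha-2009} lowered the factor to $2+\eps$.

\noindent\textbf{The $k$-center problem over sliding windows}.
Cohen-Addad et al.~\cite{cohen-2016} obtained factor $6+\eps$ in any metric space with $O(k\log(\alpha)/\eps)$ points, where the aspect ratio $\alpha$ is given. Kim~\cite{kim-2020} obtained factor $c+2\sqrt3+\eps$ in Euclidean space within the same space bound, by applying any $c$-approximation to a coreset of $4k$ points. In that result $\alpha$ is unknown and refers only to the current window. Spaces of bounded doubling dimension were treated by Pellizzoni et al.~\cite{ppp-adaptive}, also for unknown $\alpha$, and by de Berg et al.~\cite{deberg-2021}. Recently Giliberti et al.~\cite{ghm-kcenter} reached factor $4+\eps$ in any metric space. Their space bound is quadratic in $k$, so their result does not imply Kim's.

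\noindent\textbf{The $1$-center problem over sliding windows}.
Kim~\cite{kim-2020} also gave a $(3+\eps)$-approximation for $k=1$. Blank et al.~\cite{blank-2026} improved the factor to $1+\sqrt3+\eps$. Giliberti et al.~\cite{ghm-meb} improved it to $2/\sqrt e+\eps$, with space exponential in $1/\eps$.

\subsection{Detailed Comparison with~\cite{kim-2020}}

The proof of the main theorem of~\cite{kim-2020} (Theorem~2 there) combines a fact about three points in a ball with four algorithmic parts:
\begin{enumerate}
\item a fixed parameter algorithm with deletion rules and a feasibility timer, whose size is bounded by a counting argument from~\cite{cohen-2016};
\item a sliding window diameter algorithm, which supplies the largest estimate and rests on invariants quoted from~\cite{cohen-2016};
\item a call to~\cite{feder-greene-1988} after every arrival, which approximates the closest pair of the last $2k+1$ points and supplies the smallest estimate;
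\item two rules that construct a state for a new estimate, one for each end of the range.
\end{enumerate}
The later treatments of unknown $\alpha$ that we know of also maintain a range of estimates~\cite{ppp-adaptive,ppp-outliers,ghm-kcenter}. The lightest are those of~\cite{ppp-outliers} and~\cite[Remark~3.1]{ghm-kcenter}. They replace part~2 by the largest distance from the first point of the stream, so their bounds depend on the aspect ratio of the whole stream. They keep versions of parts~3 and~4.

We replace parts~2, 3 and~4 by one loop with one invariant (Lemma~\ref{lem:list}), and our bounds still depend only on the current window. Part~1 becomes a queue of length $4k$ with a single insertion rule that ignores expiration. Repeated points and the case $\rst=0$ need no special treatment.

Several ingredients are borrowed. Clusters described by their first and their latest point, and the age argument in Lemma~\ref{lem:summary}(b), are due to Cohen-Addad et al.~\cite{cohen-2016}. The use of $2k$ clusters and the constant $\sqrt3$ is due to Kim~\cite{kim-2020}. Taking a threshold from the closest pair of stored centers goes back to the doubling algorithm~\cite{charikar-2004}. The step that we have not found in earlier work is to let one summary serve a whole interval of estimates, and to regenerate the estimates from these intervals after each arrival.

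\subsection{Our Contribution}

We prove Kim's main theorem in full, with a deterministic algorithm whose worst-case update time is $O(k\log(\alpha)/\eps)$ instead of $O(k\log k+k\log(\alpha)/\eps)$ (Theorem~\ref{thm:main}). The whole proof is in Section~\ref{section:k-center} and quotes no other result. Sections~\ref{section:1-center} and~\ref{section:low} are not needed for it. They derive the other two theorems of~\cite{kim-2020} from the same loop. All approximation factors are those of~\cite{kim-2020}.

\section{Preliminaries}

The stream is a sequence $p_1,p_2,\ldots$ in $\mathbb R^d$. Each point is stored with its index, and different points may have the same position. After $p_n$ has arrived, the window $P_N$ consists of the points $p_i$ with $n-N<i\le n$. These points are \emph{alive}. We write $|xy|$ for distance, $B(x,r)$ for a closed ball, and $\rst$ for the optimal $k$-center radius of $P_N$. The aspect ratio $\alpha$ is the largest distance in $P_N$ divided by the smallest non-zero one, and is $1$ if all alive points coincide. We take $0<\eps\le1$, and read $\log\alpha$ as $\log(2\alpha)$ in asymptotic bounds.

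Put $\delta=\eps/4$. The set of \emph{estimates} is $\Upsilon=\{0,\infty\}\cup\{(1+\delta)^i: i\in\mathbb Z\}$. For $s\in[0,\infty]$, the \emph{rounding} $\rup(s)$ is the smallest estimate that is at least $s$. Thus $\rup(s)\le(1+\delta)s$, and
\begin{equation}\label{eq:round}
\gamma<\rup(s)\iff\gamma<s\qquad\text{for all }\gamma\in\Upsilon .
\end{equation}
Storing a point, computing a distance and rounding a number have unit cost. If coordinates are counted, time and space grow by a factor $d$.

\section{The k-Center Problem}
\label{section:k-center}

We first describe a single summary, and then the way to maintain the estimates.

A \emph{summary} $S$ divides all points seen so far into clusters $C_1,\ldots,C_m$, numbered in order of creation. The first point $a_i$ of $C_i$ is its \emph{anchor}, and the latest point $q_i$ is its \emph{representative}. We store only the pairs $(a_i,q_i)$ of the last $4k$ clusters, whether these points are alive or not. Each new point is added by Algorithm~\ref{alg:insert}. The \emph{threshold} $\gamma$ may vary from one insertion to the next.

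\begin{algorithm}[ht]
\caption{\textsc{Insert}$(S,p,\gamma)$}\label{alg:insert}
\begin{algorithmic}[1]
\If{$|pa_i|\le\gamma$ for some $a_i$ among the last $2k$ anchors}
\State $p$ joins one such cluster $C_i$, that is, $q_i\gets p$
\Else
\State $p$ starts a new cluster: append $(p,p)$ and keep the last $4k$ pairs
\EndIf
\end{algorithmic}
\end{algorithm}

With respect to the window that ends at the last point inserted into $S$, let
\begin{itemize}
\item $A(S)$ be the set of alive points among the last $2k+1$ anchors,
\item $R(S)$ be the set of alive points among the last $4k$ representatives, and
\item $\sep(S)$ be the smallest distance between two members of $A(S)$, or $\infty$ if $|A(S)|\le1$.
\end{itemize}
We say that $S$ \emph{fits} $\gamma$ if every threshold used in building $S$ is at most $\gamma$, and $\gamma<\sep(S)$. The observation behind our proof is that a summary that fits $\gamma$ also fits every value in the interval $[\gamma,\sep(S))$.

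\begin{lemma}\label{lem:summary}
Let $S$ fit $\gamma$.
\begin{enumerate}
\item[(a)] After the next point $p$ is inserted with threshold $\gamma$, $S$ still fits $\gamma$.
\item[(b)] If $|A(S)|\le 2k$, then every alive point is within distance $2\gamma$ of $R(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Only $p$ can enter $A(S)$. If it does, the other members of $A(S)$ are among the anchors with which $p$ was compared, so they are farther than $\gamma$ from $p$.

(b) Let $x\in C_i$ be alive, and suppose that $i\le m-4k$. A cluster receives no point once $2k$ later clusters exist, so $x$ arrived before $a_{i+2k}$. The $2k+1$ anchors $a_{m-2k},\ldots,a_m$ then arrived after $x$ and are all alive, contrary to $|A(S)|\le2k$. Hence $C_i$ is one of the last $4k$ clusters. Its representative is not older than $x$, so $q_i\in R(S)$, and $|xq_i|\le|xa_i|+|a_iq_i|\le2\gamma$. \qed
\end{proof}

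Our data structure is a list $L$ of summaries, each labeled with an estimate. At the start, $L$ holds only the empty summary, with label $0$. When a point arrives, Algorithm~\ref{alg:update} builds a new list from the old one.

\begin{algorithm}[ht]
\caption{\textsc{Update}$(p)$}\label{alg:update}
\begin{algorithmic}[1]
\State $L'\gets$ empty list; \ $\gamma\gets0$
\While{$\gamma<\infty$}
\State $S\gets$ a copy of the summary in $L$ with the largest label $\le\gamma$ \label{line:copy}
\State \textsc{Insert}$(S,p,\gamma)$, and append $(\gamma,S)$ to $L'$
\State $\gamma\gets\rup(\sep(S))$ \label{line:next}
\EndWhile
\State $L\gets L'$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:list}
Every update terminates. Between updates, the list $L$ has the form $(\gamma_0,S_0),\ldots,(\gamma_\ell,S_\ell)$, where $0=\gamma_0<\dots<\gamma_\ell<\gamma_{\ell+1}:=\infty$ and
\[
S_j\text{ fits }\gamma_j\quad\text{and}\quad\gamma_{j+1}=\rup(\sep(S_j))\qquad\text{for }0\le j\le\ell .
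\]
\end{lemma}
\begin{proof}
The initial list has this form. Assume that the old list has it, and consider a round of the loop with estimate $\gamma$. The summary $S_j$ chosen in line~\ref{line:copy} satisfies $\gamma_j\le\gamma<\gamma_{j+1}=\rup(\sep(S_j))$. By~\eqref{eq:round}, $\gamma$ lies in $[\gamma_j,\sep(S_j))$, so $S_j$ fits $\gamma$. By Lemma~\ref{lem:summary}(a), the copy $S$ fits $\gamma$ after the insertion. In particular $\sep(S)>\gamma$, so line~\ref{line:next} strictly increases $\gamma$. The new value is $\infty$ or the rounding of one of the finitely many non-zero distances in $P_N$. Hence the loop ends, and $L'$ has the stated form. \qed
\end{proof}

Next we bound the cost of an update.

\begin{lemma}\label{lem:cost}
An update takes $O(k\log(\alpha)/\eps)$ time and space, where $\alpha$ is the aspect ratio of the new window.
\end{lemma}
\begin{proof}
Let each stored anchor record its distance to the nearest of the next $2k$ anchors, or $\infty$ while it is the last anchor. An insertion updates these records in $O(k)$ time. Since $A(S)$ is a suffix of the sequence of anchors of length at most $2k+1$, $\sep(S)$ is the smallest record in $A(S)$. Line~\ref{line:copy} needs only a pointer that moves forward through $L$. So the total cost is $O(k)$ for each entry of the old and the new list.

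Numbers in an interval $[\mu,\beta\mu]$ with $\mu>0$ have at most $2+\log_{1+\delta}\beta$ different roundings. The positive labels of the new list are distinct roundings of non-zero distances in $P_N$, so there are $O(\log(\alpha)/\eps)$ of them.

Labels of the old list may also come from distances $|xz|$, where $x$ has just expired and $z$ is alive. Let $y$ be an alive point nearest to $x$. If $|yz|=0$, then $|xz|$ has the single value $|xy|$. Otherwise let $\lambda$ be the smallest non-zero distance in $P_N$, and put $\mu=\max\{|xy|,\lambda/2\}$. Since $\lambda\le|yz|\le2|xz|$, we have $\mu\le|xz|\le|xy|+\alpha\lambda\le(1+2\alpha)\mu$. Thus the old list has $O(\log(\alpha)/\eps)$ entries as well. \qed
\end{proof}

Euclidean geometry enters only through the following fact, which is also used in~\cite{kim-2020}. We derive it from a standard identity.

\begin{lemma}\label{lem:three}
If $2k+1$ points are covered by $k$ balls of radius $r$, then two of them are within distance $\sqrt3\,r$.
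\end{lemma}
\begin{proof}
One ball contains three of the points, say $x,y,z$. With its center as the origin,
\[
|xy|^2+|yz|^2+|zx|^2=3\bigl(\|x\|^2+\|y\|^2+\|z\|^2\bigr)-\|x+y+z\|^2\le9r^2 ,
\]
so one of the three terms on the left is at most $3r^2$. \qed
\end{proof}

These lemmas give the main theorem.

\begin{theorem}\label{thm:main}
For any window size $N$, any $k\ge1$ and any $0<\eps\le1$, there is a deterministic algorithm that maintains a set $R\subseteq P_N$ of at most $4k$ points such that every point of $P_N$ is within distance $(2\sqrt3+\eps)\rst$ of $R$. It needs no knowledge of $\alpha$, stores $O(k\log(\alpha)/\eps)$ points, and takes $O(k\log(\alpha)/\eps)$ worst-case time per arrival. Any $c$-approximate $k$-center solution for $R$ yields a $(c+2\sqrt3+\eps)$-approximate solution for $P_N$, including its radius.
\end{theorem}
\begin{proof}
After each update, find the first $j$ with $|A(S_j)|\le2k$ and put $R=R(S_j)$. Such an index exists, because $\sep(S_\ell)=\infty$ by Lemma~\ref{lem:list}. The search costs $O(k)$ per entry, so Lemma~\ref{lem:cost} gives the time and space bounds.

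By Lemmas~\ref{lem:list} and~\ref{lem:summary}(b), every alive point is within $2\gamma_j$ of $R$. If $j=0$, then $\gamma_j=0$. If $j>0$, then $A(S_{j-1})$ consists of $2k+1$ alive points, and Lemma~\ref{lem:three} gives
\[
\gamma_j=\rup(\sep(S_{j-1}))\le(1+\delta)\sqrt3\,\rst .
\]
In both cases $2\gamma_j\le(2\sqrt3+\eps)\rst$.

Since $R\subseteq P_N$, a $c$-approximation covers $R$ by $k$ balls of radius at most $c\rst$. Increase their radius by the known amount $2\gamma_j$. The resulting balls cover $P_N$ and have radius at most $(c+2\sqrt3+\eps)\rst$. \qed
\end{proof}

\section{The 1-Center Problem}
\label{section:1-center}

Lemma~\ref{lem:list} and the count of labels in Lemma~\ref{lem:cost} use only two properties of summaries: Lemma~\ref{lem:summary}(a) holds, and $\sep(S)$ is either $\infty$ or a distance between alive points. So Algorithm~\ref{alg:update} can be run with other summaries. For $k=1$ we use a reduced form of the diameter algorithm of~\cite{cohen-2016}, together with the bridge point of~\cite{kim-2020}.

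A summary now consists of an anchor $a$, a bridge $b$, and possibly a pair $(u,v)$ with $u$ older than $v$. We put $\sep(S)=|uv|$ if the pair exists and $u$ is alive, and $\sep(S)=\infty$ otherwise. We also keep the previous point of the stream. Inserting $p_1$ sets $a=b=p_1$. Inserting a later point $p_n$ with threshold $\gamma$ changes nothing if $|ap_n|\le\gamma$. Otherwise it makes the simultaneous assignment
\[
(a,b,u,v)\gets
\begin{cases}
(p_{n-1},\,a,\,a,\,p_n)&\text{if }|p_{n-1}p_n|\le\gamma,\\
(p_n,\,p_n,\,p_{n-1},\,p_n)&\text{if }|p_{n-1}p_n|>\gamma.
\end{cases}
\]
A new pair always has $|uv|>\gamma$, so both required properties hold. We obtain Theorem~1 of~\cite{kim-2020}.

\begin{theorem}
For $k=1$, a ball of radius at most $(3+\eps)\rst$ that contains $P_N$ can be maintained with $O(\log(\alpha)/\eps)$ stored points and update time, without knowledge of $\alpha$.
\end{theorem}
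\begin{proof}
A summary built with thresholds at most $\gamma$ has three properties: $|ab|\le\gamma$; all points from $a$ onward lie in $B(a,\gamma)$; and all points after $u$ and before $a$ lie in $B(b,\gamma)$. Indeed, an insertion that changes nothing preserves them. After the first assignment, $b=u$ is the old anchor, whose ball contains all points from $u$ to $a=p_{n-1}$, and $p_n\in B(a,\gamma)$. After the second assignment they are trivial.

Now take the last entry $(\gamma,S)$ of the list. Since $\sep(S)=\infty$, either $u$ has expired, or there is no pair and $a=p_1$. In both cases
\[
P_N\subseteq B(a,\gamma)\cup B(b,\gamma)\subseteq B\bigl(\tfrac{a+b}2,\tfrac32\gamma\bigr).
\]
The label $\gamma$ is $0$ or the rounding of a distance in $P_N$. Hence $\gamma\le2(1+\delta)\rst$, and $\frac32\gamma\le(3+\eps)\rst$. Each entry of the list costs $O(1)$ time and space. \qed
\end{proof}

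\section{The k-Center Problem in Low Dimension}
\label{section:low}

Let $M=2^{O(d)}$ be an integer such that every ball in $\mathbb R^d$ is covered by $M$ balls of half its radius. In the notation of~\cite{kim-2020} one can take $M\le2^{c_dd}$. The next statement is Theorem~3 of that paper, with the factor $k$ in the size of $R$ made explicit.

\begin{theorem}
For every integer $t\ge1$, a set $R\subseteq P_N$ of at most $4kM^t$ points that covers $P_N$ within distance $(\sqrt3/2^{t-1}+\eps)\rst$ can be maintained with $O(kM^t\log(\alpha)/\eps)$ stored points and update time. Any $c$-approximate $k$-center solution for $R$ yields a $(c+\sqrt3/2^{t-1}+\eps)$-approximate solution for $P_N$.
\end{theorem}
\begin{proof}
The window is covered by $kM^t$ balls of radius $\rst/2^t$. Apply Theorem~\ref{thm:main} with $kM^t$ in place of $k$ to obtain $R$, and enlarge the $k$ balls found for $R$ by $2\gamma_j$ as in its proof. \qed
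\end{proof}

\end{document}
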